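# The Price of Orthogonality in Sparse Coding: From Fisher Information to Negentropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse code shrinkage operates in an orthonormal basis, chosen for images so as to maximize the normalized Fisher information of the components. The basis given by independent component analysis (ICA) is usually not orthogonal. We ask how much the constraint of orthogonality can cost when the ICA model holds exactly. For every mixing matrix, we construct an orthonormal basis in which each component follows a single source, with an average squared correlation of at least one half. This constant is optimal. The Fisher information that survives in the worst case is governed by the negentropy $D$ of the sources. In high dimensions, it lies between $D/8$ and $2D+1$ per component, and for unimodal densities it equals $2D+O(1+D^{2/3})$. Without the constraint, it is at least $e^{2D}$. For gaussian scale mixtures we obtain exact values for other measures of sparseness; for example, one third of the kurtosis survives. Symmetric orthogonalization of the ICA matrix has no such guarantee: it can make all the components asymptotically gaussian.

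## 1 Introduction

Sparse code shrinkage (Hyvärinen, 1999) removes gaussian noise from a random vector $\mathbf x\in\mathbb R^n$ by shrinking the components of $\mathbf W\mathbf x$ one at a time. The matrix $\mathbf W$, with rows $\mathbf w_i^T$, is required to be orthogonal so that white noise stays white. The sparseness of the data, on the other hand, is usually explained by the ICA model (Comon, 1994)

$$\mathbf x=\mathbf A\mathbf s,\tag{1}$$

where the sources $s_i$ are independent and $\mathbf A$ is any invertible matrix. Whitening does not remove this conflict, since it would color the noise.

For image data, Hyvärinen (1999, Section 3.5) proposed maximizing

$$J(\mathbf W)=\sum_{i=1}^n I_F\left(\frac{\mathbf w_i^T\mathbf x}{\sqrt{E\{(\mathbf w_i^T\mathbf x)^2\}}}\right),\tag{2}$$

where $I_F=\int p'^2/p$ is the Fisher information of a variable with density $p$. In practice the maximizer was approximated by orthogonalizing the ICA matrix $\mathbf W_0=\mathbf A^{-1}$:

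$$\mathbf W=\mathbf W_0(\mathbf W_0^T\mathbf W_0)^{-1/2}.\tag{3}$$

The support given for this step was empirical.

This leaves a basic question: *does data generated by (1) have a sparse orthonormal basis at all?* One filter can isolate a source, but each further filter must satisfy one more constraint. For a large, ill-conditioned $\mathbf A$, most components might be forced to mix many sources, and so to be nearly gaussian. We show that this never happens, and determine how much sparseness can be guaranteed.

Section 2 formulates the problem. Section 3 constructs the basis, together with mixing matrices that show the construction to be optimal. The main results are in Section 4. Section 5 discusses related work and limitations, and Section 6 concludes. Proofs are given in the Appendices.

## 2 Sparseness under the Orthogonality Constraint

### 2.1 Data model and objective

Throughout, the $s_i$ are independent copies of a variable $s$ of zero mean, unit variance and finite Fisher information. The normalized components in (2) are

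$$y_i=\mathbf m_i^T\mathbf s,\qquad \mathbf m_i=\mathbf A^T\mathbf w_i/\|\mathbf A^T\mathbf w_i\|.\tag{4}$$

Denote by $\rho_i^2=\max_j m_{ij}^2$ the largest squared correlation of $y_i$ with a source.

Recall that $I_F(ay)=I_F(y)/a^2$, and that adding an independent variable cannot increase $I_F$. At unit variance $I_F\ge1$, with equality only for the gaussian density. For independent $z_j$, Stam's inequality (Stam, 1959) gives

$$I_F\Big(\sum_j a_jz_j\Big)\le\sum_j a_j^2I_F(z_j)\qquad\text{if }\sum_j a_j^2=1.\tag{5}$$

Thus $1\le J/n\le I_F(s)$, and the upper value is attained by $\mathbf A^{-1}$. The value that can be guaranteed with an orthogonal matrix is

$$J_n^*=\inf_{\mathbf A}\ \sup_{\mathbf W\text{ orthogonal}}\ \frac1nJ(\mathbf W).\tag{6}$$

### 2.2 A source in gaussian noise

Let $\nu,\nu'$ denote standard gaussian variables, independent of each other and of everything else. Define

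$$F(t)=I_F(\sqrt t\,s+\sqrt{1-t}\,\nu),\qquad K(v)=I_F(s+\sqrt v\,\nu).\tag{7}$$

For $t=1/(1+v)$ we have $F(t)=(1+v)K(v)$. The function $K$ is smooth for $v>0$. By the facts above, $F$ is nondecreasing, and

$$1\le F(t)\le 1/(1-t),\qquad K(v)\le 1/v.\tag{8}$$

In particular, $F$ is continuous on $[0,1)$. Its average is

$$\bar I=\int_0^1F(t)\,dt=\int_0^\infty\frac{K(v)}{1+v}\,dv.\tag{9}$$

Let $D=\frac12\log(2\pi e)+E\{\log p(s)\}$ be the negentropy of $s$. The integrated de Bruijn identity (Barron, 1986) states that $2D=\int_0^1(F(t)-1)\,dt/t$. Hence $2D+1-\bar I=\int_0^1(F(t)-1)(1-t)\,dt/t$. By (8), this integrand lies in $[0,1]$, so

$$2D\le\bar I\le 2D+1.\tag{10}$$

For comparison, $I_F(s)\ge e^{2D}$ (Stam, 1959).

## 3 Finding a Sparse Orthogonal Basis

### 3.1 Deflation

We choose the filters in the order $\mathbf w_n,\dots,\mathbf w_1$. At stage $k$:

1. Form the $k$-dimensional space $\mathcal V_k=\mathbf A^T\{\mathbf w_{k+1},\dots,\mathbf w_n\}^\perp$ of the mixtures that are still available.
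2. Choose $\mathbf b_k\in\mathcal V_k$ close to a coordinate axis.
3. Normalize $\mathbf A^{-T}\mathbf b_k$ to obtain $\mathbf w_k$.

**Theorem 1** *For every invertible $\mathbf A$, step 2 can be performed so that $\mathbf b_k$ has a coordinate $i(k)$ equal to 1, and*

$$\sum_{j\ne i(k)}b_{kj}^2\le\frac{n-k}k,\qquad \max_{j\ne i(k)}|b_{kj}|\le\frac{n-k}k.\tag{11}$$

*The resulting $\mathbf W$ is orthogonal, $\rho_k^2\ge k/n$, and $\sum_k\rho_k^2\ge(n+1)/2$.*

The first bound alone is elementary. The projector onto $\mathcal V_k$ has trace $k$, so it suffices to rescale the column containing its largest diagonal entry. The second bound makes weak interference nearly gaussian, and is needed only for (17) below.

### 3.2 The least favorable mixing matrices

Let $\mathbf O_n$ be orthogonal, and let $\mathbf P_k$ project onto the span of its first $k$ rows. We require

$$|(\mathbf P_k)_{ij}-(k/n)\delta_{ij}|\le\epsilon_n=n^{-1/3}\qquad\text{for all }i,j,k.\tag{12}$$

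A uniformly random orthogonal matrix satisfies this with probability tending to one (Appendix B). Take any $\kappa_n\to\infty$ with $1<\kappa_n\le n$, and set

$$\mathbf A_n=\boldsymbol\Lambda\mathbf O_n,\qquad\boldsymbol\Lambda=\operatorname{diag}(\lambda_k),\qquad\lambda_k=\kappa_n^{-k/n}.\tag{13}$$

The condition number is less than $\kappa_n$, so it may grow arbitrarily slowly.

**Theorem 2** *Let the mixing matrices be (13), let $\mathbf W_n$ be any orthogonal matrices, and let $0<t<1$. As $n\to\infty$, the $\lceil tn\rceil$-th smallest of the $\rho_i^2$ has upper limit at most $t$. The $\lceil tn\rceil$-th smallest of the $I_F(y_i)$ has upper limit at most $F(t)$.*

Thus the profile $k/n$ in Theorem 1 is asymptotically optimal at every quantile.

## 4 The Price of Orthogonality

### 4.1 Fisher information: General case

Our main result is the following. The letter $C$ always denotes an absolute constant.

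**Theorem 3** *For every source density,*

$$\limsup_{n\to\infty}J_n^*\le\bar I\le2D+1.\tag{14}$$

*Conversely, for every $n$ and $\mathbf A$, the basis of Theorem 1 satisfies*

$$J/n\ge\bar I/16\ge D/8\qquad\text{for every density,}\tag{15}$$

$$J/n\ge2D-C(1+D^{2/3})\qquad\text{if the density is unimodal,}\tag{16}$$

$$J/n\ge 2D-2\log E\{|s|^3\}-C\qquad\text{if }E\{|s|^3\}<\infty.\tag{17}$$

*Moreover, $\inf_nJ_n^*>1$ unless $s$ is gaussian.*

For strongly nongaussian sources, then, the worst-case effect of the constraint is to *replace Fisher information by twice the negentropy*. This holds to leading order for unimodal densities, and within a constant factor for all densities.

**Example 1** Let $s$ be gaussian with variance $\epsilon$ or $2-\epsilon$, each with probability one half. The ICA basis gives $J/n$ of order $1/\epsilon$. By (14) and (17), the value guaranteed by an orthonormal basis in high dimensions is $\frac12\log(1/\epsilon)+O(1)$.

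### 4.2 Other measures: Sparse densities

Exact values can be found for the simpler measures of sparseness used in practice. Assume that $s=\sqrt V\nu$ is a gaussian scale mixture, with $V>0$ and $E\{V\}=1$. Both sparse density models of Hyvärinen (1999) are of this form, because $p(\sqrt r)$ is completely monotone in $r$ (Andrews and Mallows, 1974).

The variable $\mathbf m^T\mathbf s$ is again a scale mixture, with variance variable $\sum_jm_j^2V_j$. For a convex $\phi:(0,\infty)\to[0,\infty)$ with $E\{\phi(V)\}<\infty$, define $\Psi(\mathbf m^T\mathbf s)=E\{\phi(\sum_jm_j^2V_j)\}$.

**Theorem 4** *For gaussian scale mixtures,*

$$\lim_{n\to\infty}\ \inf_{\mathbf A}\ \sup_{\mathbf W\text{ orthogonal}}\ \frac1n\sum_i\Psi(y_i)=\int_0^1E\{\phi(1-t+tV)\}\,dt.\tag{18}$$

*The basis of Theorem 1 attains at least this value for every $n$ and $\mathbf A$.*

**Example 2** For $\phi(v)=3(v-1)^2$, the measure $\Psi$ is kurtosis. The limit is exactly one third of the kurtosis of $s$.

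**Example 3** For $\phi(v)=(2\pi v)^{-1/2}$, the measure $\Psi$ is the density at zero, which Hyvärinen (1999, Section 3.3) uses to approximate Fisher information. The limit is $\sqrt{2/\pi}\,E\{1/(1+\sqrt V)\}$. This is less than twice the gaussian value, however sharp the peak of the source density is.

### 4.3 Orthogonalizing the ICA matrix

The guarantees above do not extend to the approximation (3).

**Theorem 5** *For the mixing matrices (13), the basis (3) satisfies*

$$\max_i\rho_i^2\le\frac{2+o(1)}{\log\kappa_n}\qquad\text{and}\qquad\max_iI_F(y_i)\to1.$$

On these data, (3) gives asymptotically the smallest value that $J/n$ can take.

## 5 Discussion

### 5.1 Comparison with earlier work

We know of no earlier bound on (6) that improves the trivial range $[1,I_F(s)]$ uniformly in $n$. The closest work differs from ours as follows.

1. Bénichou and Saito (2001) compare optimal orthogonal and nonorthogonal bases for one particular distribution, the spike process. Akam Bita et al. (2010) give algorithms for optimal coding transforms with and without the constraint. Our bounds cover all mixing matrices.
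2. Kessy et al. (2018) and Fulton et al. (2026) study decorrelated variables that remain correlated with the original ones. There, orthogonality and closeness refer to the same inner product. Here, orthogonality is determined by the noise, and closeness by the covariance of the signal.
3. Deflation is standard in ICA (Delfosse and Loubaton, 1995). It is normally applied to whitened data, where orthogonality costs nothing.

Several tools are borrowed. Theorem 1 uses the scaling theorem of Forster (2002). Lemma 2 is a variant of the central limit theorem for Fisher information (Johnson and Barron, 2004; Bobkov et al., 2014). The convexity arguments for scale mixtures are of the kind used by Eskenazis et al. (2018).

### 5.2 Connection to mean-square error

The objective (2) weights the noise reduction in each component by the variance of that component. Without the weights, the small-noise reduction of the error is proportional to $\sum_iI_F(\mathbf w_i^T\mathbf x)$ (Hyvärinen, 1999, Section 3.1). The corresponding value for the Wiener filter is $\operatorname{tr}\boldsymbol\Sigma^{-1}$, where $\boldsymbol\Sigma=\mathbf A\mathbf A^T$.

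**Proposition 1** *For the mixing matrices (13),*

$$\sup_{\mathbf W\text{ orthogonal}}\sum_iI_F(\mathbf w_i^T\mathbf x)=(1+o(1))\operatorname{tr}\boldsymbol\Sigma^{-1}.\tag{19}$$

The weighting, introduced originally for perceptual reasons, is therefore essential to our positive results.

### 5.3 Limitations

In Theorem 1, several components may follow the same source. Appendix C shows that (15)–(17) remain true, with other constants, when only components that follow distinct sources are counted. We do not know whether the average squared correlation of one half can be attained with distinct sources. Nor do we determine the exact asymptotic value of $J_n^*$ for a fixed density. Finally, these are worst-case results, and we do not claim that the mixing matrices of natural images resemble (13).

## 6 Conclusion

Linear mixtures of independent, identically distributed sparse sources always have an orthonormal basis with nongaussian components, with guarantees that depend on neither the dimension nor the mixing matrix. Deflation finds such a basis, whereas symmetric orthogonalization may fail completely. The amount of Fisher information that can be guaranteed is governed by the negentropy of the sources.

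## A Proof of Theorem 1

It suffices to apply the following lemma to each $\mathcal V_k$.

**Lemma 1** *Every $k$-dimensional subspace $\mathcal V\subset\mathbb R^n$, $k\ge1$, contains a vector $\mathbf b$ with a coordinate $b_i=1$ such that both $\sum_{j\ne i}b_j^2$ and $\max_{j\ne i}|b_j|$ are at most $(n-k)/k$.*

*Proof.* Write $\mathcal V$ as the column space of an $n\times k$ matrix $\mathbf Z$ with rows $\mathbf z_j^T$. Assume first that any $k$ rows are linearly independent. Under this assumption, Forster's theorem gives an invertible $\mathbf B$ such that

$$\sum_j\frac{(\mathbf B\mathbf z_j)(\mathbf B\mathbf z_j)^T}{\|\mathbf B\mathbf z_j\|^2}=\frac nk\mathbf I.$$

Put $t=k/n$, $d_j=\sqrt t/\|\mathbf B\mathbf z_j\|$ and $\boldsymbol\Delta=\operatorname{diag}(d_j)$. The matrix $\boldsymbol\Delta\mathbf Z\mathbf B^T$ has orthonormal columns, and its rows have squared norm $t$. Hence the projector $\mathbf P$ onto $\boldsymbol\Delta\mathcal V$ has constant diagonal $t$.

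From $\mathbf P^2=\mathbf P$ we get $\sum_{j\ne i}P_{ij}^2=t(1-t)$. Since $\mathbf I-\mathbf P$ is positive semidefinite, $|P_{ij}|\le1-t$ for $j\ne i$. Choose $i$ with the smallest $d_i$, and let $\mathbf b=(d_i/t)\boldsymbol\Delta^{-1}\mathbf P\mathbf e_i\in\mathcal V$. Then $b_i=1$ and $|b_j|\le|P_{ij}|/t$, which gives both bounds.

A general $\mathcal V$ is a limit of subspaces satisfying the assumption. The corresponding vectors $\mathbf b$ are bounded, so we can take a convergent subsequence with constant $i$. ∎

## B Proof of Theorems 2 and 5

We use two facts from Bobkov et al. (2014, Propositions 3.1 and 3.2). Fisher information is lower semicontinuous under weak convergence. On a set of densities with bounded Fisher information, weak convergence implies convergence in $L^1$.

Say that a sequence of unit vectors $\mathbf m$ has *concentration at most $t$* if, for each fixed $N$, the sum of the $N$ largest $m_j^2$ has upper limit at most $t$.

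**Lemma 2** *If the concentration is at most $t<1$, then $\limsup I_F(\mathbf m^T\mathbf s)\le F(t)$.*

*Proof.* Fix $t'\in(t,1)$ and order the coordinates by decreasing magnitude. Let $T$ be the shortest initial segment with $a=\sum_{j\in T}m_j^2\ge t'$. Then $|T|\to\infty$. The last coordinate in $T$ and all later ones satisfy $m_j^2\le1/|T|$, so $a\to t'$.

Put $X=\sum_{j\in T}m_js_j$, $R=\sum_{j\notin T}m_js_j$ and $R_0=\sqrt{1-a}\,\nu$. By the Lindeberg–Feller theorem, $R$ converges weakly to $N(0,1-t')$. By (5), $I_F(R)\le I_F(s)/(1-a)$. The $L^1$ distance $\delta_n$ between the densities of $R$ and $R_0$ therefore tends to zero.

Let $\psi=-p'/p$ be the score function of $s$, and let $\xi=a^{-1}\sum_{j\in T}m_j\psi(s_j)$. The score of a sum of independent variables is the conditional expectation of the score of any one summand. Averaging over $j\in T$ with weights $m_j^2/a$ gives

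$$I_F(X+U)=\|E\{\xi\mid X+U\}\|_2^2\qquad\text{for }U=R,\ R_0.$$

Split $\psi(s)$ into a bounded centered part and a centered part of small $L^2$ norm. This splits $\xi$ into a part with uniformly bounded fourth moment and a part with uniformly small $L^2$ norm. So for each $\epsilon>0$ there is an $L$, independent of $n$, such that clipping $\xi$ at $\pm L$ gives a variable $\xi'$ with $\|\xi-\xi'\|_2\le\epsilon$.

Write $E\{\xi'\mid X+R\}=g(X+R)$, where $|g|\le L$. Then

$$\begin{aligned}E\{g(X+R)^2\}&=E\{2\xi'g(X+R)-g(X+R)^2\}\\&\le E\{2\xi'g(X+R_0)-g(X+R_0)^2\}+3L^2\delta_n\\&\le\|E\{\xi'\mid X+R_0\}\|_2^2+3L^2\delta_n.\end{aligned}$$

Hence $\sqrt{I_F(X+R)}\le\sqrt{I_F(X+R_0)}+2\epsilon+o(1)$.

Finally, $X+R_0$ has the distribution of $\sum_{j\in T}(m_j/\sqrt a)(\sqrt a\,s_j+\sqrt{1-a}\,\nu_j)$, with independent standard gaussian $\nu_j$. By (5), $I_F(X+R_0)\le F(a)$. Let $n\to\infty$, then $\epsilon\to0$ and $t'\to t$. ∎

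**The matrices $\mathbf O_n$.** Let $\mathbf O_n$ be uniformly random and $\mathbf e$ a fixed unit vector. Then $\|\mathbf P_k\mathbf e\|^2$ is a 2-Lipschitz function of a uniform point on the sphere, with mean $k/n$. By concentration of measure, it deviates from the mean by more than $\epsilon_n$ with probability at most $C\exp(-n^{1/3}/C)$. A union bound over $k$ and the vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ gives (12).

If a unit vector $\mathbf e$ has at most $N$ nonzero entries, (12) implies $|\|\mathbf P_k\mathbf e\|^2-k/n|\le N\epsilon_n$. Thus every unit vector $\mathbf m$ satisfies

$$\mathbf m^T\mathbf e\le\sqrt{k/n}\,\|\mathbf P_k\mathbf m\|+\sqrt{1-k/n}\,\|(\mathbf I-\mathbf P_k)\mathbf m\|+2\sqrt{N\epsilon_n}.\tag{20}$$

The maximum of the left side over such $\mathbf e$ is the square root of the sum of the $N$ largest $m_j^2$.

**Proof of Theorem 2.** Fix $\delta>0$ with $t+2\delta<1$. Put $k=\lceil(t+\delta)n\rceil$ and $l=\lceil(t+2\delta)n\rceil$. The $n$ numbers $\sum_{j\le k}W_{ij}^2$ lie in $[0,1]$ and sum to $k$. At least $k-\delta n\ge tn$ of them are therefore at least $\delta$.

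In the basis formed by the rows of $\mathbf O_n$, the vector $\mathbf A_n^T\mathbf w_i$ has coordinates $\lambda_jW_{ij}$. For the indices $i$ just selected,

$$\|(\mathbf I-\mathbf P_l)\mathbf m_i\|\le\frac{\lambda_l}{\lambda_k\sqrt\delta}\to0.$$

By (20) with $l$ in place of $k$, any sequence of such vectors has concentration at most $t+2\delta$. Apply this with $N=1$ to bound $\rho_i^2$, and apply Lemma 2 to bound $I_F(y_i)$. Letting $\delta\to0$ proves both claims. ∎

**Proof of Theorem 5.** Here (3) gives $\mathbf W=\mathbf O_n^T$. The $\mathbf m_i$ are thus the normalized rows of

$$\mathbf M=\mathbf O_n^T\boldsymbol\Lambda\mathbf O_n=\sum_k(\lambda_k-\lambda_{k+1})\mathbf P_k,$$

where we set $\lambda_{n+1}=0$. The coefficients are nonnegative and their sum is at most 1. The same expansion holds for $\mathbf M^2$, with $\lambda_k^2$ in place of $\lambda_k$. Using (12) and $\kappa_n\le n$, and comparing the sums with integrals,

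$$|M_{ij}|\le\frac1n\sum_k\lambda_k+\epsilon_n\le\frac{1+o(1)}{\log\kappa_n},\qquad(\mathbf M^2)_{ii}\ge\frac1n\sum_k\lambda_k^2-\epsilon_n=\frac{1+o(1)}{2\log\kappa_n}.$$

This gives the bound on $\rho_i^2$. Every sequence of the $\mathbf m_i$ then has concentration zero, and Lemma 2 applies with $F(0)=1$. ∎

## C Proof of Theorem 3

**Proof of (14).** The average $J/n$ is the integral over $t\in(0,1)$ of the $\lceil tn\rceil$-th smallest $I_F(y_i)$. These values are bounded by $I_F(s)$. Apply Theorem 2 to nearly maximizing $\mathbf W_n$, and use the reverse Fatou lemma and (10).

**Reduction of the lower bounds.** Use the basis of Theorem 1. For $v>0$ let $k=\lceil n/(1+v)\rceil$, so that $(n-k)/k\le v$. Write $s$ for $s_{i(k)}$. Add to $\sum_{j\ne i(k)}b_{kj}s_j$ an independent centered gaussian variable that brings the variance to exactly $v$, and call the result $r_v$.

The variable $(s+r_v)/\sqrt{1+v}$ has the form $\sqrt a\,y_k+\sqrt{1-a}\,\nu$. By (5) and $I_F(y_k)\ge1$, we get $I_F(y_k)\ge(1+v)I_F(s+r_v)$. Integration over $t=1/(1+v)$ gives

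$$\frac Jn\ge\int_0^\infty I_F(s+r_v)\,\frac{dv}{1+v}.\tag{21}$$

If $r_v$ were gaussian, the right side would equal $\bar I$. The following lemma controls the difference.

**Lemma 3** *Let $p$ be the density of $s+\sqrt\tau\nu'$, with $\tau>0$. Let $\tilde p$ be a density with finite Fisher information $\tilde I$, and let $H=\|\sqrt p-\sqrt{\tilde p}\|_2$. Then $0\le-K'(\tau)\le4/\tau^2$, and*

$$\sqrt{K(\tau)\tilde I}\ge K(\tau)-2H\sqrt{-K'(\tau)}.\tag{22}$$

*Proof.* Put $f=-\log p$ and $y=s+\sqrt\tau\nu'$. Differentiating the convolution gives

$$f'(y)=E\{\nu'\mid y\}/\sqrt\tau,\qquad f''(y)=(1-\operatorname{var}(\nu'\mid y))/\tau.$$

Both have finite moments of all orders. McKean's identity (McKean, 1966) states that $-K'(\tau)=E\{f''^2\}$. This is at most $(1+E\{\nu'^4\})/\tau^2=4/\tau^2$.

Let $u=\sqrt p$ and $\tilde u=\sqrt{\tilde p}$. Partial integration gives $E\{f'^4\}=3E\{f'^2f''\}$, so

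$$\|u''\|_2^2=E\{(f'^2/4-f''/2)^2\}=\tfrac14E\{f''^2\}-\tfrac1{48}E\{f'^4\}\le-\tfrac14K'(\tau).$$

Since $K(\tau)=4\|u'\|_2^2$ and $\tilde I=4\|\tilde u'\|_2^2$,

$$\sqrt{K(\tau)\tilde I}\ge4\int u'\tilde u'=K(\tau)-4\int u''(\tilde u-u).$$

The Cauchy–Schwarz inequality gives (22). ∎

**Proof of (15).** Take $\tau=4v$, and let $\tilde p$ be the density of $s+\sqrt\tau\nu'+r_v$. Then $\tilde I\le I_F(s+r_v)$. Since $H^2$ is convex in $\tilde p$,

$$H^2\le E\{\|u-u(\cdot-r_v)\|_2^2\}\le v\|u'\|_2^2=vK(4v)/4.$$

Lemma 3 now gives

$$\sqrt{I_F(s+r_v)}+\sqrt{-vK'(4v)}\ge\sqrt{K(4v)}.$$

Take norms in $L^2(dv/(1+v))$. The squared norm of the right side is $B=\int_0^\infty K(\tau)\,d\tau/(4+\tau)\ge\bar I/4$. By partial integration, the squared norm of the second term on the left is

$$\frac14\int_0^\infty\frac{-\tau K'(\tau)}{4+\tau}\,d\tau=\int_0^\infty\frac{K(\tau)}{(4+\tau)^2}\,d\tau\le\frac B4.$$

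The boundary terms vanish because $K(\tau)\le\min(I_F(s),1/\tau)$. The triangle inequality and (21) give $J/n\ge B/4\ge\bar I/16$.

**Proof of (16).** For smooth $h$ with $h$ and $h'$ bounded, expanding the squared distance between $h$ and the score function gives $I_F(y)\ge E\{q(y)\}$, where $q=2h'-h^2$. Take $h(\xi)=\xi/(1+z)$, with $z=\xi^2/L$ and $L\ge6$. Then

$$q=\frac{2-(L+2)z}{(1+z)^2},\qquad q\ge2-(L+6)z,\qquad q\ge-(L+2)\min(1/4,1/z).$$

Let $c$ be a mode of $s$. Put $a=(s-c)/\sqrt v$ and $r=r_v/\sqrt v$, so that $vI_F(s+r_v)\ge E\{q(a+r)\}$. Given $s$, the variable $r$ has zero mean and unit variance. The first bound on $q$ gives

$$E\{q(a+r)\mid s\}\ge1-6/L-2a^2.$$

The event $|r|>|a|/2$ has conditional probability at most $4/a^2$, and outside it $z\ge a^2/(4L)$. The second bound therefore gives

$$E\{q(a+r)\mid s\}\ge-(L+2)(1+4L)/a^2\ge-6L^2/a^2.$$

Use the former estimate for $v\ge(s-c)^2$ and the latter for smaller $v$. Integrate against $dv/(v(1+v))$. The two error terms contribute at most $2$ and $6L^2$, so (21) yields

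$$J/n\ge(1-6/L)\,E\{\log(1+(s-c)^{-2})\}-2-6L^2.$$

By unimodality, the density of $s$ at $\xi$ is at most $1/|\xi-c|$. Hence $E\{\log(s-c)^{-2}\}\ge2D-\log(2\pi e)\ge2D-3$, and

$$J/n\ge2D-12D/L-5-6L^2.$$

Choose $L=6+D^{1/3}$.

**Proof of (17).** Put $\mu=E\{|s|^3\}\ge1$. For $v\le\mu^{-2}$, let $\eta=(\mu^2v)^{1/7}$ and $\tau=(1+\eta)v$. Let $\tilde p$ be the density of $s+r_v+\sqrt{\eta v}\,\nu'$.

For measurable $g$ with $|g|\le1$, the third derivative of $\xi\mapsto E\{g(s+\sqrt{\eta v}\,\nu'+\xi)\}$ is bounded by $C(\eta v)^{-3/2}$. Following Lindeberg, replace the sources in $r_v$ by standard gaussian variables one at a time. The Taylor terms up to order two cancel, and $\sum_{j\ne i(k)}|b_{kj}|^3\le v^2$ by (11). Taking the supremum over $g$,

$$H^2\le\|p-\tilde p\|_1\le C\mu v^2(\eta v)^{-3/2}=C\eta^2.$$

Combine (22) with $2\sqrt{K\tilde I}\le K+\tilde I$ and the bound on $K'$. This gives

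$$I_F(s+r_v)\ge\tilde I\ge K(\tau)-8H/\tau\ge K(v)-C\eta/v.$$

Now $\int_0^{\mu^{-2}}\eta\,dv/v=7$. By (8), the range $v>\mu^{-2}$ contributes at most $\log(1+\mu^2)$ to (9). So (21) gives $J/n\ge\bar I-\log(1+\mu^2)-C$, which implies (17).

**The last assertion.** For $k\ge n/2$, the argument before (21) gives $I_F(y_k)\ge I_F((s+r)/\sqrt2)$ for some centered $r$ of unit variance, independent of $s$. Suppose that the infimum of the right side over all such $r$ is 1. By tightness and lower semicontinuity, there is a weak limit $r$ for which $(s+r)/\sqrt2$ has both variance and Fisher information at most 1. This variable is then gaussian, and so is $s$, by Cramér's decomposition theorem. For nongaussian $s$, at least half of the $I_F(y_k)$ therefore exceed 1 by a fixed amount. ∎

**Distinct sources.** Suppose that $j<n/2$ filters have been chosen. Restrict the next vector $\mathbf b$ to vanish on the $j$ sources already used. This leaves a subspace of $\mathbb R^{n-j}$ of dimension at least $n-2j$, so Lemma 1 gives (11) with the bound $j/(n-2j)$.

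For $v>0$ take $j=\lfloor nv/(1+2v)\rfloor$. Counting only these components, (21) holds with the additional weight $\omega(v)=(1+v)^2/(1+2v)^2$. Since $\omega\ge1/4$, (15) holds with $\bar I/64$. The lower bounds for $I_F(s+r_v)$ used in (16) and (17) are at most $1/v$. Those two estimates thus lose at most $\int_0^\infty(1-\omega)\,dv/(v(1+v))<2$.

## D Proof of Theorem 4

The function $G(t)=E\{\phi(1-t+tV)\}$ is finite and convex on $[0,1]$. By Jensen's inequality it is minimal at $0$. It is therefore nondecreasing, and continuous on $[0,1)$.

For the basis of Theorem 1, Jensen's inequality conditional on $V_{i(k)}$ gives $\Psi(y_k)\ge G(k/n)$. Averaging over $k$ proves the lower bound.

For the upper bound, we show that Lemma 2 holds with $\Psi$ and $G$ in place of $I_F$ and $F$. Choose $t'$, $T$ and $a$ as in its proof, and put $U=\sum_{j\notin T}m_j^2V_j$. The largest weight in $U$ tends to zero, so $U\to1-t'$ in probability. By convexity,

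$$\Psi(\mathbf m^T\mathbf s)\le\sum_{j\in T}\frac{m_j^2}aE\{\phi(aV_j+U)\}=E\{\phi(aV+U)\},$$

where $V$ is independent of $U$.

The variable $aV+U$ is a convex combination of copies of $V$. For each $L$, convexity of $(\phi-L)_+$ gives $E\{(\phi(aV+U)-L)_+\}\le E\{(\phi(V)-L)_+\}$. The variables $\phi(aV+U)$ are thus uniformly integrable, and their expectations tend to $G(t')$. Let $t'\to t$.

Since $\Psi\le E\{\phi(V)\}$, the proofs of Theorem 2 and (14) now apply unchanged. ∎

## E Proof of Proposition 1

The choice $\mathbf W=\mathbf I$ gives at least $\sum_j\lambda_j^{-2}=\operatorname{tr}\boldsymbol\Sigma^{-1}$.

For the upper bound, fix $0<\beta<1/81$ and put $k=\lfloor(1-\beta)n\rfloor$. For a unit vector $\mathbf w$, define

$$a=\|\boldsymbol\Lambda\mathbf w\|^{-2},\quad b=\|\boldsymbol\Lambda^{-1}\mathbf w\|^2,\quad\mathbf m=\sqrt a\,\mathbf A_n^T\mathbf w,\quad\theta=\|(\mathbf I-\mathbf P_k)\mathbf m\|^2.$$

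By the Cauchy–Schwarz inequality,

$$1=\sum_{j\le k}w_j^2+\sum_{j>k}w_j^2\le\frac1{a\lambda_k^2}+\sqrt{\frac{\theta b}a}.$$

Multiplying by $a$ and using $2\sqrt{a\theta b}\le a+\theta b$, we get $a\le\theta b+2\lambda_k^{-2}$. Hence

$$I_F(\mathbf w^T\mathbf x)=aI_F(\mathbf m^T\mathbf s)\le b\,\theta I_F(\mathbf m^T\mathbf s)+2\lambda_k^{-2}I_F(s).$$

Sum this over the rows of $\mathbf W$. The values of $b$ sum to $\operatorname{tr}\boldsymbol\Sigma^{-1}$. At least $\beta n/2$ of the $\lambda_j^{-2}$ are at least $\kappa_n^\beta\lambda_k^{-2}$, so $n\lambda_k^{-2}=o(\operatorname{tr}\boldsymbol\Sigma^{-1})$.

It remains to bound $\theta I_F(\mathbf m^T\mathbf s)$ along an arbitrary sequence. We may assume that $\theta\to\theta_0$. If $\theta_0<\beta^{1/4}$, the upper limit is at most $\beta^{1/4}I_F(s)$. Otherwise, (20) shows that the concentration is at most

$$(\sqrt{1-\theta_0}+\sqrt\beta)^2\le1-\theta_0+3\sqrt\beta<1.$$

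By Lemma 2 and (8), the upper limit is then at most $\theta_0/(\theta_0-3\sqrt\beta)\le1/(1-3\beta^{1/4})$. Letting $\beta\to0$ proves (19). ∎
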